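# A Short Convergence Proof for the Leveling Algorithm for Piecewise Linear Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leveling algorithm of Topaloglu and Powell estimates the finitely many slopes of a piecewise linear concave function. It smooths one sample gradient into one slope at a time, and then corrects the other slopes to restore concavity. We give a short proof that the estimates converge almost surely under the original assumptions: the samples are bounded and conditionally unbiased, and the step sizes lie in $[0,1]$, are square summable and have an infinite sum at each slope. The proof applies one scalar inequality to each slope in turn, and its only outside ingredient is the convergence theorem for square integrable martingales. Equal slopes require no separate argument.

**Keywords:** Stochastic approximation, leveling algorithm, concave functions, almost sure convergence

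Many resource allocation models lead to a problem of the form

$$\max_{x\in\mathcal X}\quad F(x)=E\left[f(x,\xi)\right],$$

where $\mathcal X\subset[0,S]$ and $f(\cdot,\xi)$ is a random concave function that is linear between consecutive integers. Often the expectation is out of reach, while a single slope of $f(\cdot,\xi)$ is cheap to observe. Topaloglu & Powell (2003) proposed an algorithm, now called the leveling algorithm, that learns the slopes of $F$ from such observations and keeps every approximation concave. It is a variant of the CAVE algorithm of Godfrey & Powell (2001).

Their main theorem states that the estimated slopes converge almost surely. The proof, in six lemmas and a proposition, runs a copy of the algorithm on each truncated domain $\{1,\ldots,n\}$. It compares these copies with one another and with uncorrected averages, and shows that the concavity corrections eventually stop. This requires the true slopes to be distinct. The extension to equal slopes is sketched in a closing remark.

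Later work treats related schemes. Some restore the order of the estimates by a different update, namely a Euclidean projection (Powell, Ruszczyński & Topaloglu (2004)) or a max-norm projection (Kunnumkal & Topaloglu (2010)). Others use order-preserving corrections to estimate monotone functions (Papadaki & Powell (2003)) or to solve dynamic programs (Nascimento & Powell (2009), Jiang & Powell (2015)). The closest argument to ours that we know is that of Jiang & Powell, which builds on Tsitsiklis (1994) and Nascimento & Powell (2009) and addresses a more general multistage problem. It proves one-sided bounds by induction along the order of the states. To do so, it introduces auxiliary noise and bounding sequences, and separates the states that are corrected finitely often from the remaining states.

In this paper we prove the theorem of Topaloglu & Powell under their assumptions, including the case of equal slopes. We use no truncated copies of the algorithm, no comparison recursions, and no distinction between finitely and infinitely many corrections. We also do not need to know beforehand that the estimates are bounded, or that the uncorrected averages converge.

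The ingredients have precedents. The one-sided induction and the observation behind our property 2.1 appear in Jiang & Powell (2015); see lemma 6.4 of the arXiv version for the latter. Adding the tail of the noise series to the iterate is a standard device, an instance of the perturbed state method in Kushner & Yin (2003). Pathwise recursions involving a maximum go back at least to Derman & Sacks (1959). Our contribution is to combine these so that a single inequality accounts for the noise and the corrections together.

Section 1 describes the algorithm. Section 2 lists the assumptions and gives the proof.

## 1 Notation and Algorithm

Write $v_j=F(j)-F(j-1)$ for $j\in\{1,\ldots,S\}$. These slopes determine $F$ up to a constant, and concavity means that $v_1\ge\ldots\ge v_S$. We denote the estimate of $v_j$ at iteration $k$ by $\hat v_j^k$. Figure 1 gives the algorithm of Topaloglu & Powell, with the corrections written as a maximum and a minimum.

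---

**Step 0.** Fix numbers $\hat v_1^0\ge\ldots\ge\hat v_S^0$ and put $k=0$.

**Step 1.** Select a state $s^k\in\{1,\ldots,S\}$, draw a sample $\xi^k$, and observe $v^k=f(s^k,\xi^k)-f(s^k-1,\xi^k)$.

**Step 2.** With step size $\alpha^k\in[0,1]$, compute $z^k=(1-\alpha^k)\hat v^k_{s^k}+\alpha^kv^k$ and put

$$\hat v_j^{k+1}=\begin{cases}\max\{\hat v_j^k,\,z^k\}&\text{if } j<s^k\\ z^k&\text{if } j=s^k\\ \min\{\hat v_j^k,\,z^k\}&\text{if } j>s^k.\end{cases}\tag{1}$$

Increase $k$ by one and return to step 1.

---

Figure 1: The leveling algorithm

For example, suppose the estimates are $[\,6\;\;4\;\;1\;\;0\,]$, with $s^k=2$, $v^k=-3$ and $\alpha^k=0.5$. Then $z^k=0.5$, and the new estimates are $[\,6\;\;0.5\;\;0.5\;\;0\,]$. The third slope has been corrected to keep the approximation concave.

Throughout, $x^+=\max\{x,0\}$, and

$$\alpha_j^k=\alpha^k\,1_{\{s^k=j\}}$$

is the step size that slope $j$ receives at iteration $k$.

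## 2 Convergence of the Slope Estimates

Let $\mathcal F^k=\sigma(s^0,v^0,\ldots,s^{k-1},v^{k-1},s^k)$ be the information available just before $v^k$ is observed. The step size $\alpha^k\in[0,1]$ may be deterministic or, more generally, $\mathcal F^k$-measurable. The assumptions are those of Topaloglu & Powell, in their order.

**A.1.** There is a constant $M$ such that $|v^k|<M$ for all $k$.

**A.2.** The conditional law of $v^k$ given $s^k$ does not vary with $k$.

**A.3.** $E[v^k\mid s^k]=v_{s^k}$, where $v_1\ge v_2\ge\ldots\ge v_S$.

**A.4.** The sample $v^k$ and the history $(s^n,v^n)_{n<k}$ are conditionally independent given $s^k$.

**A.5.** Almost surely, $\sum_k(\alpha^k)^2<\infty$ and $\sum_k\alpha_j^k=\infty$ for every $j$.

### 2.1 The Idea of the Proof

A correction can raise the estimate of slope $j$ only to the new estimate of some slope $i>j$. Since $v_i\le v_j$, such a correction is harmless in the limit once we know that $\limsup_k\hat v_i^k\le v_i$. Upper bounds therefore pass from right to left, starting from slope $S$, which no correction raises. Lower bounds follow by symmetry.

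### 2.2 Two Basic Properties

The first property describes the corrections, and the second describes the noise.

**Property 2.1** *For all $j$ and $k$, the update (1) satisfies*

$$\hat v_j^{k+1}\le\max\left\{(1-\alpha_j^k)\hat v_j^k+\alpha_j^kv^k,\;\;\hat v_{j+1}^{k+1},\ldots,\hat v_S^{k+1}\right\},\tag{2}$$

*where only the first entry is present when $j=S$.*

**Proof:** If $s^k=j$, the left side equals the first entry. Otherwise the first entry is $\hat v_j^k$. By (1), the left side can exceed it only if $s^k>j$ and $\hat v_j^{k+1}=z^k=\hat v_{s^k}^{k+1}$, which is one of the other entries. $\square$

We use the following standard theorem (Williams (1991), section 12.13). If $\{X^k\}_k$ is a martingale with $X^0=0$ and $E[(X^k)^2]<\infty$ for each $k$, and if $\sum_kE[(X^{k+1}-X^k)^2\mid\mathcal F^k]<\infty$ a.s., then $X^k$ converges a.s. to a finite limit.

**Lemma 2.1** *Under A.1–A.5, with probability one,*

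$$\sum_k\alpha_j^k=\infty\quad\text{and}\quad\sum_k\alpha_j^k(v^k-v_j)\ \text{ converges,}\qquad\text{for every } j\in\{1,\ldots,S\}.\tag{3}$$

**Proof:** The first statement is part of A.5. By A.3 and A.4,

$$E\left[\alpha_j^k(v^k-v_j)\mid\mathcal F^k\right]=\alpha_j^k(v_{s^k}-v_j)=0.$$

Hence $X^k=\sum_{m<k}\alpha_j^m(v^m-v_j)$ is a martingale. By A.1, $|X^{k+1}-X^k|\le(M+|v_j|)\alpha^k$, so it converges a.s. by A.5 and the theorem above. $\square$

### 2.3 Proof of Convergence

The remaining argument is deterministic.

**Proposition 2.1** *Let $v_1\ge\ldots\ge v_S$, and let $s^k\in\{1,\ldots,S\}$, $v^k\in\mathbb R$ and $\alpha^k\in[0,1]$ be any sequences satisfying (3). Then the estimates defined by (1) satisfy $\limsup_k\hat v_j^k\le v_j$ for every $j$.*

**Proof:** We use downward induction. Fix $j$ and suppose that the claim holds for all $i>j$; for $j=S$ there is nothing to suppose. Define

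$$r^k=\sum_{m\ge k}\alpha_j^m(v^m-v_j),\qquad u^k=\hat v_j^k+r^k.$$

By (3), $r^k\to0$. Take any $c>v_j$. Since $\limsup_k\hat v_i^k\le v_i\le v_j<c$ for $i>j$, there is an $N$ such that

$$v_j+r^k\le c\quad\text{and}\quad\hat v_i^k+r^k\le c\ \text{ for all } i>j,\qquad\text{whenever } k\ge N.\tag{4}$$

Add $r^{k+1}=r^k-\alpha_j^k(v^k-v_j)$ to both sides of (2). The left side becomes $u^{k+1}$. In the first entry on the right the sample $v^k$ cancels, leaving $(1-\alpha_j^k)u^k+\alpha_j^k(v_j+r^k)$. The other entries become $\hat v_i^{k+1}+r^{k+1}$ with $i>j$. For $k\ge N$, (4) therefore gives

$$u^{k+1}\le\max\left\{(1-\alpha_j^k)u^k+\alpha_j^kc,\;\;c\right\},$$

or equivalently

$$(u^{k+1}-c)^+\le(1-\alpha_j^k)\,(u^k-c)^+.$$

Since $\sum_k\alpha_j^k=\infty$, we have $\prod_{k\ge N}(1-\alpha_j^k)=0$, and so $(u^k-c)^+\to0$. Thus $\limsup_k\hat v_j^k=\limsup_ku^k\le c$. Letting $c\downarrow v_j$ completes the induction. $\square$

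**Theorem 2.1** *Under A.1–A.5, $\hat v_j^k\to v_j$ a.s. for every $j\in\{1,\ldots,S\}$. The slopes $v_1\ge\ldots\ge v_S$ need not be distinct.*

**Proof:** By lemma 2.1, it suffices to consider an outcome for which (3) holds. Proposition 2.1 gives $\limsup_k\hat v_j^k\le v_j$ for every $j$.

Now relabel each state $j$ as $S+1-j$, and change the sign of every estimate, sample and true slope. Each of these two operations exchanges the maximum and the minimum in (1), so together they preserve (1). The new true slopes are again nonincreasing, and (3) still holds. Applied to the new sequences, proposition 2.1 gives $\limsup_k(-\hat v_j^k)\le-v_j$, that is, $\liminf_k\hat v_j^k\ge v_j$ for every $j$. $\square$

We close with two remarks, neither of which is needed for the proof.

**Remark:** With equal slopes the corrections may never stop, so an argument that waits for the last correction cannot cover this case. Take $S=2$, all samples equal to zero, and initial estimates $[\,1\;\;1\,]$. Divide the iterations into blocks of three. In block $m=0,1,\ldots$, visit the states $2,1,1$ with step size $\beta=1/(m+2)$. Assumptions A.1–A.5 hold with $v_1=v_2=0$. A block that starts at $[\,x\;\;x\,]$ with $x>0$ ends at $(1-\beta)^2[\,x\;\;x\,]$, and its last iteration corrects the second slope.

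**Remark:** Apart from the order of the true slopes, A.1–A.4 enter only through lemma 2.1. Theorem 2.1 therefore holds for any sampling scheme with $v_1\ge\ldots\ge v_S$ and $\alpha^k\in[0,1]$ under which (3) holds a.s. For instance, A.5 yields (3) by the same martingale argument whenever $E[v^k\mid\mathcal F^k]=v_{s^k}$ and the conditional variances of the samples are bounded by a constant.

## References

Derman, C. & Sacks, J. (1959), 'On Dvoretzky's stochastic approximation theorem', *Annals of Mathematical Statistics* **30**(2), 601–606.

Godfrey, G. A. & Powell, W. B. (2001), 'An adaptive, distribution-free algorithm for the newsvendor problem with censored demands, with applications to inventory and distribution', *Management Science* **47**(8), 1101–1112.

Jiang, D. R. & Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511. arXiv:1401.1590.

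Kunnumkal, S. & Topaloglu, H. (2010), 'A stochastic approximation method with max-norm projections and its applications to the Q-learning algorithm', *ACM Transactions on Modeling and Computer Simulation* **20**(3), 1–26.

Kushner, H. J. & Yin, G. G. (2003), *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edn, Springer, New York.

Nascimento, J. M. & Powell, W. B. (2009), 'An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem', *Mathematics of Operations Research* **34**(1), 210–237.

Papadaki, K. P. & Powell, W. B. (2003), 'A discrete on-line monotone estimation algorithm', Working paper LSEOR 03.73, London School of Economics and Political Science.

Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2004), 'Learning algorithms for separable approximations of discrete stochastic optimization problems', *Mathematics of Operations Research* **29**(4), 814–836.

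Topaloglu, H. & Powell, W. B. (2003), 'An algorithm for approximating piecewise linear concave functions from sample gradients', *Operations Research Letters* **31**(1), 66–76. Our description follows the manuscript of July 31, 2002.

Tsitsiklis, J. N. (1994), 'Asynchronous stochastic approximation and Q-learning', *Machine Learning* **16**(3), 185–202.

Williams, D. (1991), *Probability with Martingales*, Cambridge University Press, Cambridge.
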